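# When the Average Is Gone: Minimax Rates under Measurement Error with Cluster Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging within large clusters removes the bias caused by weakly or semi-strongly dependent measurement errors, but it fails once each cluster has its own intercept. We ask whether a gap in dependence between the true regressors and the measurement errors is by itself enough to estimate the slope. In a Gaussian model with unknown cluster-specific covariance matrices, we determine the minimax rate for arbitrary cluster sizes and any fixed number of regressors. Suppose there are $G$ clusters of size $N$, and the regressor and measurement error covariance matrices have largest eigenvalues of order $a$ and $h$. The rate is then $\min\{1,\ h/a+N/(a\log G)\}$. With one regressor, it is attained by fixed-effects least squares on the $\sqrt G$ clusters in which the observed regressor varies most. For strongly dependent regressors, $1/\log G$ improves to $G^{-1/2}$ if the direction of dependence is known or if the measurement error variance is common to all clusters. When the direction is unknown, any fixed amount of heteroskedasticity across clusters restores the logarithm.

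## 1 Introduction

Least squares is inconsistent when regressors are measured with error. In the classical Gaussian model, no other estimator helps, because the slope is not identified (Reiersøl 1950). Grouped data offer a way out, since averaging reduces the errors while preserving the differences between groups (Wald 1940; Deaton 1985).

Dey, Basak and Das (2024, Section 4.3) extend this remedy to dependent errors. They classify within-cluster dependence as weak, semi-strong or strong by the largest eigenvalue of the covariance matrix (see also Chudik, Pesaran and Tosetti 2011). They prove that least squares on cluster averages is consistent under weakly or semi-strongly dependent measurement errors, provided that all but $o(G)$ of the $G$ clusters grow.

Their argument has two ingredients. The first is a gap: the regressors move together within a cluster more than the measurement errors do. The second is that the regressors move in a known direction, the vector of ones. Cluster-specific intercepts remove the second ingredient. What remains may still be strongly dependent, as when a village rainfall shock affects the income of each household differently. However, the loadings are unknown, they differ across villages, and each village is observed once. We ask whether the gap alone suffices, and what it costs not to know the direction.

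Existing methods that avoid external instruments rely on other information. Griliches and Hausman (1986) use restrictions on the covariance structure of the measurement errors in a panel. Geary (1942) and Erickson and Whited (2002) use non-normality of the regressors. Rigobon (2003) and Lewbel (2012) use heteroskedasticity, together with the stability of certain other second moments. Meijer, Spierdijk and Wansbeek (2017) develop panel moment conditions of all three kinds. Rosenberg (2026) uses a gap in persistence between the regressor and its error to bound the attenuation. We know of no consistency result, and no minimax rate, when the data are Gaussian and all the covariance matrices vary freely across clusters.

In this paper, we give matching upper and lower bounds for that problem, for every configuration of cluster sizes and dependence strengths. They yield a necessary and sufficient condition for consistent estimation. For strongly dependent regressors, the gap does suffice, but the number of clusters needed for accuracy $\delta$ is exponential in $1/\delta$. It falls to order $\delta^{-2}$ if the direction is known or the error variances are equal.

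Our main estimator draws on two old ideas. One is that least squares is nearly unbiased when the signal dominates the noise (Wold and Faxér 1957). The other is identification at infinity (Chamberlain 1986; Andrews and Schafgans 1998). The estimator for equal variances adapts identification through heteroskedasticity, with each cluster acting as a regime. The new steps are a sharp bound on the bias caused by selecting on a mismeasured variance, and a construction showing that no estimator has a better rate.

Section 2 states the model, and Section 3 explains why the usual estimators fail. Section 4 contains the estimators and the main results. Section 5 concludes. The proofs are collected in the Appendix.

## 2 The Model

We observe $(Y_g,X_g)$ for $G\ge2$ clusters of sizes $N_g\ge2$, where
$$
Y_g=\alpha_g\mathbf 1+X_g^*\beta+\epsilon_g,\qquad X_g=X_g^*+\Gamma_g .
$$
Here $X_g^*$ and $\Gamma_g$ are $N_g\times k$ matrices, and the $\alpha_g$ are arbitrary unknown constants. Let $M_g=I-\mathbf 1\mathbf 1'/N_g$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_e$ for the spectral norm. Fix a constant $K\ge50k$ and numbers $a_g,h_g\in[1,N_g]$.

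**Assumption 1.** The triples $(X_g^*,\Gamma_g,\epsilon_g)$ are independent across $g$, and $\|\beta\|\le K$. Also, $\mathbb E[\epsilon_g\mid X_g^*,\Gamma_g]=0$ and $\mathbb E[\epsilon_{gi}^2\mid X_g^*,\Gamma_g]\le K$ for all $i,g$.

The equation errors may therefore be non-normal and strongly dependent.

**Assumption 2.** $\Gamma_g$ is a centered Gaussian matrix, independent of $X_g^*$. The covariance matrix of each of its columns has diagonal entries at most $K$ and largest eigenvalue at most $Kh_g$.

**Assumption 3.** $M_gX_g^*$ is a centered Gaussian matrix, and each of its columns has expected squared norm at most $KN_g$. For every unit vector $b\in\mathbb R^k$,
$$
\lambda_{\max}\big(\operatorname{Var}(M_gX_g^*b)\big)\ge a_g .
$$

Thus $h_g$ bounds the dependence of the measurement errors from above, and $a_g$ bounds that of the regressors from below. The values $1$ and $N_g$ correspond to weak and strong dependence, and intermediate orders to semi-strong dependence. The eigenvectors are unknown and may change with $g$. These assumptions and those of Dey, Basak and Das (2024) are not nested: we add normality, but we allow fixed effects and need no known direction.

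**Definition 1.** Let $\mathcal P$ be the class of models satisfying Assumptions 1–3. The minimax risk over a class $\mathcal Q$ is
$$
\mathcal R(\mathcal Q)=\inf_{\hat\beta}\ \sup_{\mathcal Q}\ \big(\mathbb E\|\hat\beta-\beta\|^2\big)^{1/2},
$$
where the infimum is over all estimators.

Positive constants $c,C$ depend only on $k$ and $K$ unless stated otherwise, and $\asymp$ denotes equality up to such constants. A tilde denotes multiplication by $N_g^{-1/2}M_g$. The within-cluster sample moments are
$$
A_g=\tilde X_g'\tilde X_g,\qquad B_g=\tilde X_g'\tilde Y_g .
$$

## 3 The Averaging and Within Estimators

The average $\bar Y_g$ contains the free parameter $\alpha_g$, so least squares on averages is inconsistent over $\mathcal P$. Another contrast fixed in advance does no better, because the strong direction of $X_g^*$ may be orthogonal to it. The within estimator removes $\alpha_g$, but it is attenuated.

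**Example 1.** Let $k=1$, $N_g=N$ and $\Gamma_g\sim\mathcal N(0,I)$. Let $X_g^*=\sqrt N f_gw_g$, where $f_g$ is standard normal and $w_g\perp\mathbf 1$ is an unknown unit vector. Then $\mathbb EA_g=2-1/N$ and $\mathbb EB_g=\beta$. Hence the within estimator $\sum_gB_g/\sum_gA_g$ converges to $\beta/2$ as $N,G\to\infty$.

In this example, cluster $g$ has its own attenuation factor, close to $f_g^2/(f_g^2+1)$. Strong dependence keeps this factor random even in a very large cluster, and in a few clusters it is near one. This suggests keeping only those clusters.

## 4 The Proposed Estimator

Let $\mathcal I$ be a non-random set of $m\ge2$ clusters, and let $\ell=\lceil\sqrt m\,\rceil$. For a unit vector $b$, let $\mathcal T_b$ consist of the $\ell$ clusters in $\mathcal I$ with the largest values of $b'A_gb$, with ties broken by index. Define
$$
q_b(z)=\frac{\sum_{g\in\mathcal T_b}b'(B_g-A_gz)}{\sum_{g\in\mathcal T_b}b'A_gb},\qquad z\in\mathbb R^k .
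$$
Let $\mathcal B$ be a $(1/\log m)$-net of the unit sphere with at most $(1+2\log m)^k$ points. The *selection estimator* $\hat\beta_S$ minimizes $\max_{b\in\mathcal B}|q_b(z)|$ over $\|z\|\le K$. If there are several minimizers, we take the one of least norm.

For $k=1$, this is simply
$$
\hat\beta_S=\frac{\sum_{g\in\mathcal T_1}B_g}{\sum_{g\in\mathcal T_1}A_g},
$$
truncated to $[-K,K]$.

### 4.1 Rate of Convergence

Define
$$
r(\mathcal I)=\max_{g\in\mathcal I}\frac{h_g}{a_g}+\frac1{\log|\mathcal I|}\max_{g\in\mathcal I}\frac{N_g}{a_g},
\qquad
r_G=\min\Big\{1,\ \min_{|\mathcal I|\ge2}r(\mathcal I)\Big\}.
$$

**Theorem 4.1.** *Under Assumptions 1–3, for any cluster sizes and any $\mathcal I$,*
$$
\big(\mathbb E\|\hat\beta_S-\beta\|^2\big)^{1/2}\le C\,r(\mathcal I).
$$

Theorem 4.1 is proved in the Appendix. Forming groups from a mismeasured variable usually leaves a bias (Pakes 1982), and here a cluster may be selected because its measurement errors are large. The first term of $r(\mathcal I)$ is the cost of this effect. The second is the attenuation that remains in the selected clusters.

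### 4.2 Efficiency

The selection estimator discards almost all the clusters. Nevertheless, its rate cannot be improved.

**Theorem 4.2.** *Let $0<\Delta\le1/2$. There is a constant $c>0$, depending only on $k$ and $\Delta$, such that every estimator satisfies*
$$
\sup_{\mathcal P}\ \mathbb P\big(\|\hat\beta-\beta\|\ge c\,r_G\big)\ge\frac14 .
$$
*This remains true when the supremum is restricted to models in which $X_g^*,\Gamma_g,\epsilon_g$ are independent and Gaussian, and every entry of $\Gamma_g$ and $\epsilon_g$ has variance in $[1-\Delta,1+\Delta]$. In particular, $\mathcal R(\mathcal P)\asymp r_G$.*

The proof, in the Appendix, rests on the following mechanism. Suppose that clusters with slightly larger loadings are measured slightly less accurately. By Bayes' rule, the error variance then tends to rise with the realized strength of the signal. For a suitable distribution of loadings, this rise is linear and imitates a change of $\delta$ in the slope. The imitation fails only when the signal is of order $1/\delta$, and Gaussian tails make such clusters exponentially rare.

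**Corollary 4.1.** *As $G\to\infty$, an estimator that is uniformly consistent over $\mathcal P$ exists if and only if $r_G\to0$. The following are special cases.*

*(i) If $N_g\asymp N$, $a_g\asymp a$ and $h_g\asymp h$ for all $g$, then*
$$
\mathcal R(\mathcal P)\asymp\min\Big\{1,\ \frac ha+\frac N{a\log G}\Big\}.
$$
*This rate is attained with $\mathcal I=\{1,\dots,G\}$, without knowledge of $a$ or $h$.*

*(ii) Let $a_g=N_g$ and $h_g=h(N_g)$, where $h(N)/N\to0$. Uniform consistency is possible if and only if, for every fixed $n$, the number of clusters with $N_g\ge n$ diverges.*

*(iii) Let $a_g=N_g^p$ and $h_g=N_g^q$, where $0\le q<p<1$. For $G\ge3$ and any cluster sizes,*
$$
r_G\ge(\log G)^{-(p-q)/(1-q)} .
$$
*This order is attained when $N_g\asymp(\log G)^{1/(1-q)}$ for all $g$.*

**Remark 1.** In case (ii), a vanishing fraction of large clusters is enough, but finitely many are not, however dominant they are. In case (iii), clusters can be too large. A cluster with $N_g^{1-p}\ge\log G$ belongs to no set $\mathcal I$ with $r(\mathcal I)<1$.

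### 4.3 Results under Equal Variances or a Known Direction

We now locate the source of the logarithm. Throughout this subsection, the regressors are strongly dependent, with $a_g=N_g$. We consider two subclasses of $\mathcal P$.

In $\mathcal P_{\rm dir}$, the direction is known. We are given unit vectors $w_g\perp\mathbf 1$ with $w_{gi}^2\le2/N_g$, such as the contrast between two halves of the cluster, and $\operatorname{Var}(X_g^{*\prime}w_g)\succeq N_gI_k$. Let $\hat\beta_D$ be the least squares coefficient of $w_g'\tilde Y_g$ on $w_g'\tilde X_g$ over $g\in\mathcal I$. This is the estimator of Dey, Basak and Das (2024), with $w_g$ in place of $\mathbf 1/\sqrt{N_g}$.

In $\mathcal P_{\rm eq}$, the direction is unknown, but $\mathbb E[\Gamma_g'\Gamma_g]/N_g$ equals the same unknown matrix $\Psi$ in all clusters. Here we regress the within covariances on the within variances, with an intercept:
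$$
\hat\beta_E=\hat H^{-1}\frac1m\sum_{g\in\mathcal I}(A_g-\bar A)B_g,
\qquad
\hat H=\frac1m\sum_{g\in\mathcal I}(A_g-\bar A)^2 .
$$
From now on, bars denote averages over $\mathcal I$. Define
$$
s(\mathcal I)=\max_{g\in\mathcal I}\frac{h_g}{N_g}+|\mathcal I|^{-1/2},
\qquad
s_G=\min\Big\{1,\ \min_{|\mathcal I|\ge2}s(\mathcal I)\Big\}.
$$

**Theorem 4.3.** *After projection onto $\{z:\|z\|\le K\}$, the estimators $\hat\beta_D$ and $\hat\beta_E$ have root mean squared error at most $Cs(\mathcal I)$ over $\mathcal P_{\rm dir}$ and $\mathcal P_{\rm eq}$, respectively. (An estimator is set to zero if its design matrix is singular.) Moreover,*
$$
\mathcal R(\mathcal P_{\rm dir})\asymp\mathcal R(\mathcal P_{\rm eq})\asymp\mathcal R(\mathcal P_{\rm dir}\cap\mathcal P_{\rm eq})\asymp s_G .
$$

Theorem 4.3 is proved in the Appendix. As Table 1 shows, an unknown direction and unequal variances are each harmless alone. The logarithm appears only when they occur together.

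**Table 1.** Minimax rates with strongly dependent regressors, $N_g=N$ and $h_g=h$.

| Measurement error variances | Direction known | Direction unknown |
|---|---|---|
| Equal across clusters | $h/N+G^{-1/2}$ | $h/N+G^{-1/2}$ |
| Varying across clusters | $h/N+G^{-1/2}$ | $h/N+1/\log G$ |

Under equal variances, standard inference is also available. Let
$$
e_g=B_g-A_g\beta+\Psi\beta,\qquad \xi_g=(A_g-\mathbb E\bar A)e_g,\qquad \Xi=\frac1m\sum_{g\in\mathcal I}\operatorname{Var}(\xi_g).
$$
Estimate $\Xi$ by $\hat\Xi=m^{-1}\sum_{g\in\mathcal I}\hat\xi_g\hat\xi_g'$, where $\hat\xi_g=(A_g-\bar A)\{B_g-\bar B-(A_g-\bar A)\hat\beta_E\}$.

**Corollary 4.2.** *Consider a sequence of models in $\mathcal P_{\rm eq}$ with $m\to\infty$ and $\sqrt m\max_{g\in\mathcal I}h_g/N_g\to0$. Suppose that $\mathbb E[\epsilon_{gi}^4\mid X_g^*,\Gamma_g]$ is uniformly bounded and that $\Xi$ is uniformly positive definite. Then, for any fixed matrix $R$ of full row rank $l$,*
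$$
m\,(R\hat\beta_E-R\beta)'\big(R\hat H^{-1}\hat\Xi\hat H^{-1}R'\big)^{-1}(R\hat\beta_E-R\beta)\xrightarrow{d}\chi^2_l .
$$

### 4.4 The Role of Normality

For consistency, normality can be replaced by tail conditions. It cannot simply be dropped.

**Result 4.1.** *Let $k=1$.*

*(i) Suppose that Assumption 1 holds and that, for all $g\in\mathcal I$ and $u\ge0$,*
$$
\mathbb P\big(\|M_gX_g^*\|^2\ge ua_g\big)\ge\tfrac12e^{-u},
\qquad
\mathbb P\big(\|\Gamma_g\|^2>K(N_g+uh_g)\big)\le e^{-u}.
$$
*Let $\theta=\min_{g\in\mathcal I}a_g/N_g$ and $\rho=\max_{g\in\mathcal I}h_g/N_g$. Then*
$$
\mathbb E(\hat\beta_S-\beta)^2\le C(\rho+1/\log m)/\theta .
$$

*(ii) Suppose that the word "Gaussian" is deleted from Assumption 3. Let $a_g=N_g$, $h_g=1$, $G\to\infty$ and $\min_gN_g/\log G\to\infty$. Then no estimator is uniformly consistent, even if the measurement errors and the equation errors are each i.i.d. normal.*

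Both parts are proved in the Appendix. Part (i) gives only the square root of the rate in Corollary 4.1(i), but it allows the measurement errors to be correlated with the regressor.

## 5 Conclusion

A gap in within-cluster dependence can take the place of an instrument even when fixed effects rule out averaging. The minimax rate is $r_G$, and it is attained by keeping the clusters in which the regressors vary most. With strongly dependent regressors, equal measurement error variances recover the rate that a known direction would give.

Three questions remain open. With unbalanced clusters, our best choice of $\mathcal I$ uses $a_g$ and $h_g$, and a data-driven choice would be useful. We have not determined the rate under equal variances for semi-strongly dependent regressors. Finally, like Dey, Basak and Das (2024), we bound the regressor variances only on average within a cluster. Our lower bound uses this freedom, and a bound on each individual variance might change the rate.

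## Appendix

Put $\zeta_g=\tilde\Gamma_g\beta$, so that $B_g-A_g\beta=\tilde X_g'(\tilde\epsilon_g-\zeta_g)$. Under Assumptions 1–3, for every unit vector $u\in\mathbb R^{N_g}$,
$$
\mathbb E\|\tilde\Gamma_g'u\|^2\le\frac{kKh_g}{N_g},\quad
\mathbb E\|\tilde\Gamma_g\|^2\le kK,\quad
\mathbb E\|\tilde X_g\|^2\le2kK,\quad
\mathbb E\big[\|\tilde\epsilon_g\|^2\mid X_g^*,\Gamma_g\big]\le K. \tag{A.1}
$$
For a unit vector $b$, let $F_{g,b}=\mathbb E[\zeta_g(\tilde X_gb)']=\mathbb E[\zeta_g(\tilde\Gamma_gb)']$. By (A.1) and the Cauchy–Schwarz inequality, for any orthonormal vectors $u_i$,
$$
\|F_{g,b}\|_e\le\frac{kK^2h_g}{N_g},\qquad
\sum_i|u_i'F_{g,b}u_i|\le\mathbb E\big[\|\zeta_g\|\,\|\tilde\Gamma_gb\|\big]\le kK^2. \tag{A.2}
$$

The first two lemmas are standard.

**Lemma A.1.** *(i) If $Z$ is standard normal and $u\ge0$, then $\frac12e^{-u}\le\mathbb P(Z^2\ge u)\le2e^{-u/2}$.*

*(ii) If $W$ is a centered Gaussian vector with $\mathbb E\|W\|^2\le\nu$, then $\mathbb E\exp(\|W\|^2/(4\nu))\le\sqrt2$.*

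*(iii) If $v\sim\mathcal N(0,I_{N_g})$, then $N_g/4\le\|M_gv\|^2\le2N_g$ with probability at least $1-2e^{-cN_g}$, where $c>0$ is absolute.*

**Proof.** For the lower bound in (i), integrate $e^{-(\sqrt u+y)^2/2}\ge e^{-u-y^2}$ over $y\ge0$. For (ii), write $\|W\|^2/\nu=\sum_ip_iZ_i^2$ with $p_i\ge0$ and $\sum_ip_i\le1$. Then use convexity and $\mathbb Ee^{Z^2/4}=\sqrt2$. The remaining statements are Chernoff bounds. ∎

By (A.1) and part (ii), each moment of $\|\tilde X_g\|$ and $\|\tilde\Gamma_g\|$ is bounded uniformly over $\mathcal P$ and $g$.

**Lemma A.2** (Le Cam's method; see Tsybakov 2009, Chapter 2). *Let two priors on a class $\mathcal Q$ fix the slope at $\beta^{(0)}$ and $\beta^{(1)}$, where $\|\beta^{(0)}-\beta^{(1)}\|=\delta$. Suppose the two marginal laws of the data are within $1/2$ in total variation. Then every estimator satisfies $\sup_{\mathcal Q}\mathbb P(\|\hat\beta-\beta\|\ge\delta/2)\ge1/4$.*

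**Proof.** The events $\{\|\hat\beta-\beta^{(i)}\|<\delta/2\}$, $i=0,1$, are disjoint. Their probabilities under the respective marginal laws therefore sum to at most $3/2$. ∎

The next lemma controls the effect of selection.

**Lemma A.3.** *Let $(x,\zeta)$ be jointly Gaussian and centered, with $F=\mathbb E[\zeta x']$ and $Q=\|x\|^2$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $\operatorname{Var}(x)$, with orthonormal eigenvectors $u_i$. Then, for an absolute constant $C$,*
$$
\big|\mathbb E[x'\zeta\mid Q]\big|\le C\sum_i|u_i'Fu_i|+\frac{2\|F\|_e}{\sigma_1}\,Q .
$$

**Proof.** Write $x=\sum_i\sqrt{\sigma_i}\,z_iu_i$, with independent standard normal $z_i$. Joint normality gives $\mathbb E[\zeta\mid x]=\sum_jz_jFu_j/\sqrt{\sigma_j}$. Changing the sign of one $z_i$ preserves both $Q$ and the law of $(z_j)_j$. Hence $\mathbb E[z_iz_j\mid Q]=0$ for $i\ne j$, and
$$
\mathbb E[x'\zeta\mid Q]=\sum_i(u_i'Fu_i)\,\mathbb E[z_i^2\mid Q].
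$$
The sum of $z_i^2$ over the indices with $\sigma_i>\sigma_1/2$ is at most $2Q/\sigma_1$. These indices give the second term of the bound. It remains to show that $\mathbb E[z_i^2\mid Q]\le C$ when $\sigma_i\le\sigma_1/2$.

Write $(\sqrt{\sigma_1}z_1,\sqrt{\sigma_i}z_i)=(y\cos\phi,y\sin\phi)$ in polar coordinates. Condition on $y$ and on all $z_j$ with $j\ne1,i$. These variables determine $Q$. The conditional density of $\phi$ is proportional to $e^{-\kappa\sin^2\phi}$, where
$$
\kappa=\frac{y^2}2\Big(\frac1{\sigma_i}-\frac1{\sigma_1}\Big)\ge\frac{y^2}{4\sigma_i}.
$$
In particular, $z_i^2\le4\kappa\sin^2\phi$, which is at most $4$ if $\kappa\le1$. If $\kappa>1$, use symmetry and $2\phi/\pi\le\sin\phi\le\phi$ on $[0,\pi/2]$. The conditional mean of $\kappa\sin^2\phi$ is then at most
$$
\frac{\int_0^\infty\kappa\phi^2e^{-4\kappa\phi^2/\pi^2}\,d\phi}{\int_0^{\kappa^{-1/2}}e^{-\kappa\phi^2}\,d\phi}.
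$$
Rescaling $\phi$ by $\sqrt\kappa$ shows that this ratio does not depend on $\kappa$. ∎

**Proof of Theorem 4.1**

Let $\theta=\min_{g\in\mathcal I}a_g/N_g$, $\eta=\max_{g\in\mathcal I}h_g/a_g$ and $t=(\theta/4)\log m$. Then $r(\mathcal I)=\eta+1/(4t)$. Since $\|\hat\beta_S-\beta\|\le2K$, we may assume that $t$ exceeds a large constant. As $\theta\le1$, $m$ is then large as well.

**Step 1: The selected clusters have large variance.** Fix $b\in\mathcal B$. The vector $\tilde X_gb$ is centered Gaussian, and its covariance matrix has largest eigenvalue at least $a_g/N_g\ge\theta$. By Lemma A.1(i),
$$
\mathbb P(b'A_gb\ge t)\ge\tfrac12e^{-t/\theta}=\tfrac12m^{-1/4}.
$$
The number of $g\in\mathcal I$ with $b'A_gb\ge t$ thus has mean at least $m^{3/4}/2\ge2\ell$, and its variance is at most its mean. By Chebyshev's inequality, it is below $\ell$ with probability at most $8m^{-3/4}$. Also, by Lemma A.1(ii),
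$$
\mathbb P\big(\max_{g\in\mathcal I}\|\tilde X_g\|^2>16kK\log m\big)\le\sqrt2/m .
$$
Let $\mathcal E$ be the event that this maximum is at most $16kK\log m$ and that $b'A_gb\ge t$ for all $b\in\mathcal B$ and $g\in\mathcal T_b$. Then $\mathbb P(\mathcal E^c)\le C|\mathcal B|m^{-3/4}$.

**Step 2: Reduction to $q_b(\beta)$.** We have $q_b(\beta)-q_b(z)=J_b'(z-\beta)$, where
$$
J_b=\frac{\sum_{g\in\mathcal T_b}A_gb}{\sum_{g\in\mathcal T_b}b'A_gb},\qquad J_b'b=1 .
$$
On $\mathcal E$, every $g\in\mathcal T_b$ satisfies
$$
\|A_gb\|\le\|\tilde X_g\|(b'A_gb)^{1/2}\le(16kK\log m/t)^{1/2}\,b'A_gb .
$$
Hence $\|J_b\|\le\frac12\log m$. Put $d=\hat\beta_S-\beta$ and, if $d\ne0$, choose $b\in\mathcal B$ within $1/\log m$ of $d/\|d\|$. Then $J_b'd\ge\|d\|/2$. Since $\hat\beta_S$ minimizes the criterion and $\beta$ is feasible,
$$
\|\hat\beta_S-\beta\|\le4\max_{b\in\mathcal B}|q_b(\beta)|\qquad\text{on }\mathcal E. \tag{A.3}
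$$

**Step 3: The bias.** Fix $b$, and put
$$
x_g=\tilde X_gb,\qquad Q_g=\|x_g\|^2,\qquad \omega_g=x_g'(\tilde\epsilon_g-\zeta_g),\qquad \mu_g=\mathbb E[\omega_g\mid Q_g].
$$
Then $q_b(\beta)=\sum_{g\in\mathcal T_b}\omega_g/\sum_{g\in\mathcal T_b}Q_g$. By Assumption 1, $\mu_g=-\mathbb E[x_g'\zeta_g\mid Q_g]$. Lemma A.3, with (A.2) and $\sigma_1\ge a_g/N_g$, gives $|\mu_g|\le C(1+\eta Q_g)$. Therefore, on $\mathcal E$,
$$
\frac{\big|\sum_{g\in\mathcal T_b}\mu_g\big|}{\sum_{g\in\mathcal T_b}Q_g}\le C\Big(\frac1t+\eta\Big).
$$

**Step 4: The variance.** Given $(Q_g)_{g\in\mathcal I}$, the set $\mathcal T_b$ is fixed, and the variables $\omega_g-\mu_g$ are independent and centered. Let $\nu_g=\mathbb E[\omega_g^2\mid Q_g]$. Since $\mathbb E[\omega_g^2\mid X_g^*,\Gamma_g]\le Q_g(K+\|\zeta_g\|^2)$, Jensen's inequality gives $\mathbb E\nu_g^4\le C$. Hence
$$
\mathbb E\Big(\sum_{g\in\mathcal T_b}(\omega_g-\mu_g)\Big)^2\le\ell\,\mathbb E\max_{g\in\mathcal I}\nu_g\le C\ell m^{1/4}.
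$$
On $\mathcal E$, the denominator of $q_b(\beta)$ is at least $\ell t\ge\ell$. Summing this bound over $b$, and combining it with (A.3) and Steps 1 and 3, we obtain
$$
\mathbb E\|\hat\beta_S-\beta\|^2\le C(\eta+1/t)^2+C|\mathcal B|m^{-1/4}.
$$
Finally, $|\mathcal B|m^{-1/4}\le C/(\log m)^2\le Cr(\mathcal I)^2$. ∎

**Proof of Theorem 4.2**

Let $\delta=c_0r_G$, where $0<c_0\le\Delta/(4k)$ is chosen in Step 4. Take $\beta=(\beta_1,0,\dots,0)'$, with $\beta_1=1$ under $H_0$ and $\beta_1=1+\delta$ under $H_1$. In every model below, $\alpha_g=0$, and $\epsilon_g$ and the columns of $X_g^*$ and $\Gamma_g$ are independent centered Gaussian vectors.

Fix a unit vector $w_g\perp\mathbf 1$ with $w_{gi}^2\le2/N_g$. For $j\ge2$, give column $j$ of $X_g^*$ covariance $kN_gw_gw_g'$, and give column $j$ of $\Gamma_g$ covariance $I$. These columns are independent of the rest of the data and have the same law under both hypotheses. We ignore them from now on.

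Let $S$, $\Lambda$ and $\Omega$ be the covariance matrices of the first column of $X_g^*$, the first column of $\Gamma_g$, and $\epsilon_g$. Every unit vector $b$ has a coordinate with $b_j^2\ge1/k$. So Assumption 3 holds if
$$
\lambda_{\max}(M_gSM_g)\ge ka_g,\qquad\operatorname{tr}(M_gSM_g)\le KN_g. \tag{A.4}
$$
We choose $(S,\Lambda,\Omega)$ independently across clusters.

**Step 1: Clusters with $h_g\ge\delta a_g$.** With $P=2ka_gw_gw_g'$, take
$$
(S,\Lambda,\Omega)=
\begin{cases}
\big(P,\ I,\ I+\delta P\big)&\text{under }H_0,\\[2pt]
\big(\frac{P}{1+\delta},\ I+\frac{\delta P}{1+\delta},\ I\big)&\text{under }H_1.
\end{cases} \tag{A.5}
$$
Under both hypotheses,
$$
S+\Lambda=I+P,\qquad\beta_1S=P,\qquad\beta_1^2S+\Omega=I+(1+\delta)P .
$$
The data therefore have the same law. Condition (A.4) holds, and $\lambda_{\max}(\Lambda)\le1+2kh_g\le Kh_g$. All error variances lie between $1$ and $1+4k\delta\le1+\Delta$.

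**Step 2: Priors for clusters with $h_g<\delta a_g$.** Put
$$
L_g=\frac{N_g}{\delta a_g},\qquad\tau=\frac{12ka_g}{N_g},\qquad\sigma^2=2\delta\tau=\frac{24k}{L_g}.
$$
Since $h_g\ge1$, we have $N_g>L_g$. Draw $D$ from the density proportional to
$$
y^{-1/2}\exp\{-(y-1)^2/(2\sigma^2)\},\qquad|y-1|\le\Delta .
$$
Under $H_0$, draw $V$ independently of $D$, from $\mathcal N(0,\sigma^2)$ conditioned on $[-\Delta,\Delta]$. Under $H_1$, set $V=D-1$. Under both, draw $v\sim\mathcal N(0,I_{N_g})$ independently of $(D,V)$, and set
$$
S=\frac{\tau}{\beta_1D}\,vv',\qquad\Lambda=\Big(1-\frac V{1+\delta}\Big)I,\qquad\Omega=(1+V)I .
$$
The error variances lie in $[1-\Delta,1+\Delta]$. Also, $1/2\le\beta_1D\le9/4$. On the event in Lemma A.1(iii), the only nonzero eigenvalue of $M_gSM_g$ thus lies in $[ka_g,48ka_g]$, so (A.4) holds. We condition on this event only in Step 4.

**Step 3: The two marginal laws are close.** Represent the true regressor as $f\{\tau/(\beta_1D)\}^{1/2}v$, where $f$ is an independent standard normal variable. Put $U=f^2/D$. Let $W=V$ under $H_0$, and let $W=V+\delta\tau U$ under $H_1$.

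Condition on $(D,V,f)$ and integrate out $v$. The $N_g$ observed pairs are then i.i.d. centered normal, with covariance matrix
$$
\begin{pmatrix}\frac{\tau U}{\beta_1}+1-\frac V{1+\delta}&\tau U\\ \tau U&\beta_1\tau U+1+V\end{pmatrix}
=
\begin{pmatrix}\tau U+1-\frac W{1+\delta}&\tau U\\ \tau U&\tau U+1+W\end{pmatrix}.
$$
The right side is the same function of $(U,W)$ under both hypotheses. It is therefore enough to compare the two laws of $(U,W)$.

The law of $U$ is the same under both. Given $D$, its density is $\{D/(2\pi u)\}^{1/2}e^{-Du/2}$. By Bayes' rule, under $H_1$ the conditional density of $V$ given $U=u$ is proportional to
$$
\exp\Big(-\frac{y^2}{2\sigma^2}-\frac{yu}2\Big),\qquad|y|\le\Delta .
$$
Complete the square and recall that $\delta\tau=\sigma^2/2$. Under $H_1$, given $U=u$, the variable $W$ is $\mathcal N(0,\sigma^2)$ conditioned on
$$
[\sigma^2u/2-\Delta,\ \sigma^2u/2+\Delta].
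$$
Under $H_0$, it is $\mathcal N(0,\sigma^2)$ conditioned on $[-\Delta,\Delta]$.

If $\sigma^2u\le\Delta$, both intervals contain $[-\Delta/2,\Delta/2]$. Each conditional law is then within $2e^{-\Delta^2/(8\sigma^2)}$ of $\mathcal N(0,\sigma^2)$ in total variation. Since $U\le2f^2$, we also have $\mathbb P(\sigma^2U>\Delta)\le2e^{-\Delta/(4\sigma^2)}$. The total variation distance for this cluster is thus at most
$$
6e^{-\Delta^2/(8\sigma^2)}=6e^{-\Delta^2L_g/(192k)} .
$$

**Step 4: Summing over clusters.** Now condition each $v$ on the event in Lemma A.1(iii). Both priors are then supported on the subclass described in the theorem. This changes each marginal law for cluster $g$ by at most $2e^{-cN_g}\le2e^{-cL_g}$ in total variation. By independence, the distance between the laws of the full data is at most $10\sum_ge^{-c_1L_g}$. Here the sum is over the clusters of Step 2, and $c_1>0$ depends only on $k$ and $\Delta$.

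Order these clusters so that $L_{(1)}\le L_{(2)}\le\cdots$. Clearly $L_{(1)}\ge1/\delta\ge1/c_0$. For $j\ge2$, let $\mathcal I$ consist of the first $j$ of them. Then
$$
\frac\delta{c_0}=r_G\le r(\mathcal I)\le\delta+\frac{\delta L_{(j)}}{\log j},
$$
so $L_{(j)}\ge(1/c_0-1)\log j$. The distance is therefore at most
$$
10\Big(e^{-c_1/c_0}+\sum_{j\ge2}j^{-c_1(1/c_0-1)}\Big),
$$
which is below $1/2$ for small $c_0$. Lemma A.2 gives the lower bound. Theorem 4.1, together with the trivial bound $\mathcal R(\mathcal P)\le K$, then gives $\mathcal R(\mathcal P)\asymp r_G$. ∎

**Proof of Corollary 4.1**

The criterion and part (i) follow directly from Theorems 4.1 and 4.2.

For (ii), sufficiency follows by taking $\mathcal I=\{g:N_g\ge n\}$ and letting first $G$ and then $n$ diverge. Conversely, $r(\mathcal I)\ge1/\min_{g\in\mathcal I}N_g+1/\log|\mathcal I|$. So $r_G\to0$ forces both $|\mathcal I|$ and $\min_{g\in\mathcal I}N_g$ to diverge for the minimizing set.

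For (iii), any $g\in\mathcal I$ gives $r(\mathcal I)\ge N_g^{q-p}+N_g^{1-p}/\log G$. The first term decreases in $N_g$ and the second increases. Both equal the stated bound at $N_g=(\log G)^{1/(1-q)}$. ∎

**Proof of Theorem 4.3**

Let $\rho=\max_{g\in\mathcal I}h_g/N_g$. Projection cannot increase the error, and it bounds the error by $2K$. Events of probability at most $C/m$ may therefore be ignored.

**Step 1: Known direction.** Put $p_g=\tilde X_g'w_g$. Then $\mathbb E[p_gp_g']\succeq I_k$. By Chebyshev's inequality, $m^{-1}\sum_gp_gp_g'\succeq I_k/2$ with probability at least $1-C/m$. On this event,
$$
\|\hat\beta_D-\beta\|\le2\Big\|\frac1m\sum_{g\in\mathcal I}p_gw_g'(\tilde\epsilon_g-\zeta_g)\Big\| .
$$
By (A.1), the independent summands have bounded second moments and means of norm at most $C\rho$. The mean squared error is thus at most $C(\rho^2+1/m)$.

**Step 2: Equal variances.** Since $\sum_{g\in\mathcal I}(A_g-\bar A)=0$,
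$$
\hat H(\hat\beta_E-\beta)=\bar\xi-(\bar A-\mathbb E\bar A)\bar e \tag{A.6}
$$
whenever $\hat H$ is invertible. By the definition of $\Psi$, we have $\mathbb Ee_g=\mathbb E[\Gamma_g'\mathbf 1\mathbf 1'\Gamma_g]\beta/N_g^2$. Its norm is at most $C\rho$ by Assumption 2.

Let $x_1,\dots,x_k$ be the columns of $\tilde X_g$, and put $F_j=\mathbb E[\zeta_gx_j']$. The Gaussian fourth-moment formula gives
$$
\operatorname{Cov}(x_i'x_j,\ x_n'\zeta_g)=\mathbb E[x_n'F_jx_i]+\mathbb E[x_n'F_ix_j].
$$
By (A.1) and (A.2), this is at most $C\rho$ in absolute value. By Assumption 1, $\tilde X_g'\tilde\epsilon_g$ is uncorrelated with $A_g$. Hence $\|\mathbb E\xi_g\|\le C\rho$. Both $e_g$ and $\xi_g$ have bounded second moments, so
$$
\mathbb E\|\bar e\|^2+\mathbb E\|\bar\xi\|^2\le C(\rho^2+1/m).
$$

Let $H=m^{-1}\sum_{g\in\mathcal I}\mathbb E(A_g-\mathbb E\bar A)^2$. For a unit vector $b$, Assumption 3 gives
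$$
b'Hb\ge\frac1m\sum_{g\in\mathcal I}\operatorname{Var}(b'A_gb)=\frac2m\sum_{g\in\mathcal I}\operatorname{tr}\big[\operatorname{Var}(\tilde X_gb)^2\big]\ge2 .
$$
Also, $\hat H=m^{-1}\sum_g(A_g-\mathbb E\bar A)^2-(\bar A-\mathbb E\bar A)^2$. By Chebyshev's inequality, $\hat H\succeq I_k$ and $\|\bar A-\mathbb E\bar A\|\le1$ with probability at least $1-C/m$. On this event, (A.6) gives $\|\hat\beta_E-\beta\|\le\|\bar\xi\|+\|\bar e\|$. This proves the upper bound.

**Step 3: The lower bound.** It suffices to treat $\mathcal P_{\rm dir}\cap\mathcal P_{\rm eq}$. Use the setting of the proof of Theorem 4.2, with the given $w_g$ and with $\delta=c_0s_G$, where $c_0\le1/(8k)$.

For clusters with $h_g\ge\delta N_g$, use Step 1 of that proof. These clusters have the same law under both hypotheses. For the other clusters, take (A.5) with $P=2kI$. Then add $2kN_gw_gw_g'/\beta_1$ to $S$, and add $N_gw_gw_g'$ to $\Omega$.

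In every cluster, $\operatorname{tr}(\Lambda)/N_g$ equals $1$ under $H_0$ and $1+2k\delta/(1+\delta)$ under $H_1$. Moreover, $w_g'Sw_g\ge kN_g$, $\operatorname{tr}(S)\le4kN_g$ and $\Omega_{ii}\le4$. Both models thus lie in the intersection.

In a cluster of the second kind, the components orthogonal to $w_g$ have the same law under both hypotheses. They are independent of the pair of components along $w_g$. After division by $\sqrt{N_g}$, that pair has covariance matrix
$$
\frac1{N_g}\begin{pmatrix}2k+1&2k\\2k&2k(1+\delta)+1\end{pmatrix}+\begin{pmatrix}2k/\beta_1&2k\\2k&2k\beta_1+1\end{pmatrix}.
$$
The second matrix has determinant at least $k$ and trace at most $6k$. So the two covariance matrices have eigenvalues in $[1/6,C]$, and they differ by at most $C\delta$. The Kullback–Leibler divergence for this cluster is therefore at most $C\delta^2$.

Let $n$ be the number of such clusters. If $n\ge2$, then $s_G\le\delta+n^{-1/2}$, so $n\le4/s_G^2$. This bound also holds if $n\le1$. The total divergence is thus at most $Cc_0^2$. For small $c_0$, Pinsker's inequality and Lemma A.2 complete the proof. ∎

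**Proof of Corollary 4.2**

By Step 2 of the preceding proof, $\sqrt m\,\mathbb E\bar\xi\to0$ and $\hat H-H=o_P(1)$, and the last term of (A.6) is $O_P(1/m)$. The $\xi_g$ have bounded fourth moments. Lyapunov's theorem therefore gives
$$
\Xi^{-1/2}H\sqrt m(\hat\beta_E-\beta)\xrightarrow{d}\mathcal N(0,I_k).
$$
Next,
$$
\hat\xi_g-\xi_g=-(\bar A-\mathbb E\bar A)e_g-(A_g-\bar A)\bar e-(A_g-\bar A)^2(\hat\beta_E-\beta),
$$
so $m^{-1}\sum_g\|\hat\xi_g-\xi_g\|^2=o_P(1)$. Chebyshev's inequality and $\max_g\|\mathbb E\xi_g\|\to0$ give $m^{-1}\sum_g\xi_g\xi_g'-\Xi=o_P(1)$. Hence $\hat\Xi-\Xi=o_P(1)$. The eigenvalues of $H$ and $\Xi$ are bounded away from zero and infinity, so the claim follows from Slutsky's theorem. ∎

**Proof of Result 4.1**

(i) Put $\varepsilon=(\rho+1/\log m)/\theta$ and $t=(\theta/4)\log m$. Since the error is at most $2K$, we may assume that $\varepsilon$ is below a small constant, so that $m$ is large. Argue as in Step 1 of the proof of Theorem 4.1, and take $u=2\log m$ in the second tail condition. With probability at least $1-Cm^{-3/4}$, at least $\ell$ clusters have $\|\tilde X_g^*\|^2\ge t$, and every $g\in\mathcal I$ has
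$$
\|\tilde\Gamma_g\|^2\le K(1+2\rho\log m)\le8K\varepsilon t\le t/4 .
$$
On this event, every selected cluster has $A_g\ge t/4$, and hence $|\tilde X_g'\tilde\Gamma_g|\le(32K\varepsilon)^{1/2}A_g$. Before truncation, the estimation error is
$$
\frac{\sum_{g\in\mathcal T_1}\tilde X_g'\tilde\epsilon_g}{\sum_{g\in\mathcal T_1}A_g}-\beta\,\frac{\sum_{g\in\mathcal T_1}\tilde X_g'\tilde\Gamma_g}{\sum_{g\in\mathcal T_1}A_g}.
$$
The square of the second term is at most $C\varepsilon$. Given all the $(X_g^*,\Gamma_g)$, the first term has mean zero and variance at most $4K/(\ell t)\le C\varepsilon$. Finally, $m^{-3/4}\le C\varepsilon$.

(ii) Draw $v_g\sim\mathcal N(0,I_{N_g})$ independently. Given $v_g$, let $X_g^*=\pm(8/\beta)^{1/2}v_g$, with equal probabilities. Take $(\beta,\Lambda,\Omega)=(1,I,9I)$ under $H_0$ and $(2,5I,I)$ under $H_1$. After integrating out the $v_g$, the observed pairs are i.i.d. centered normal under both hypotheses, with variances $9$ and $17$ and covariance $8$.

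The moment conditions of Assumption 3 hold on the events in Lemma A.1(iii). Conditioning on these events changes each marginal law by at most $2\sum_ge^{-cN_g}\to0$. Lemma A.2 then applies with $\delta=1$. ∎
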